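# A SHORT PROOF OF CONSISTENCY FOR THE 1D ENVELOPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of $\sqrt n$-consistency for the 1D envelope algorithm, the subject of Theorem 1 in Cook and Zhang (2018). The rate comes from completing a square in the first-order condition. The published statement cannot be proved exactly as printed, because it has a $3\times3$ counterexample. Our proof establishes it at every parameter value where it is true, and we show that this includes almost all parameter values. The same proof gives the full statement, with no added hypothesis, once one matrix in the algorithm is replaced by a Schur complement.

*Key words and phrases:* Envelope models, reducing subspace, Schur complement, sequential optimization.

## 1. Introduction

Envelopes originated with Cook, Li and Chiaromonte (2010) as a means of discarding immaterial variation in multivariate linear regression. Estimating a $u$-dimensional envelope ordinarily calls for non-convex optimization on a Grassmannian. The 1D algorithm of Cook and Zhang (2016) avoids this by extracting $u$ directions in turn. Its $\sqrt n$-consistency is restated as Theorem 1 of Cook and Zhang (2018), where it underlies the envelope coordinate descent (ECD) algorithm. Zhang and Mai (2018) built a method of dimension selection on the same sequence of directions.

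The only earlier argument for this theorem that we know is that of Cook and Zhang (2016). It proceeds through a sequential decomposition of the envelope, then Fisher consistency, and then the rate. To our recollection, the last stage rests on the extremum estimator theory of Amemiya (1985).

Here we never compare an estimated direction with a population direction to obtain the rate. We bound only its component outside the envelope, which satisfies an approximate linear equation with a positive definite matrix. This requires no decomposition lemma, separate proof of Fisher consistency, second derivative, uniqueness of minimizers or limit theorem.

The argument needs one thing: the signal must not be used up before the last step. This can fail, and then the published theorem fails too. We therefore prove the theorem under a condition that is necessary as well as sufficient, and we prove it unconditionally for a slightly modified algorithm. We have not seen the failure noted before.

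Section 2 recalls the algorithm and the published claim. Section 3 states our results, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in the Supplementary Materials that follow, where Sections S1 and S2 contain the whole proof of the main theorem.

We write $P_G$ for the projection onto $\mathrm{span}(G)$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$-th coordinate vector. The dimension $p$ is fixed throughout.

## 2. A Brief Review of Sequential Envelope Estimation

### 2.1. Envelopes

Let $M>0$ and $U\ge0$ be symmetric $p\times p$ matrices.

**Definition 1.** *A subspace reduces $M$ if its projection commutes with $M$. The envelope $\mathcal E=\mathcal E_M(U)$ is the smallest subspace that reduces $M$ and contains $\mathrm{span}(U)$.*

Let $u=\dim\mathcal E$, let $P$ be the projection onto $\mathcal E$, and let $Q=I-P$. Then
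$$QM=MQ,\qquad QU=0. \tag{2.1}$$
For symmetric estimators $\widehat M$ and $\widehat U$, put
$$\varepsilon=\|\widehat M-M\|+\|\widehat U-U\|,$$
so that their $\sqrt n$-consistency means $\varepsilon=O_p(n^{-1/2})$. Let $\lambda$ be the smallest eigenvalue of $M$. When $\varepsilon\le\lambda/2$, all eigenvalues of $\widehat M$ and $\widehat M+\widehat U$ are at least $\lambda/2$. Every threshold $\varepsilon_0$ below is taken to be at most $\lambda/2$.

### 2.2. The 1D algorithm

**Algorithm 1** (Cook and Zhang (2016)). For $k=0,\dots,u-1$, do the following.

1. Complete $G_k=(g_1,\dots,g_k)$, which is empty when $k=0$, to an orthogonal matrix $(G_k,G_{0k})$. Form
$$M_k=G_{0k}^TMG_{0k},\qquad U_k=G_{0k}^TUG_{0k},\qquad N_k=\{G_{0k}^T(M+U)G_{0k}\}^{-1}.$$
2. Set $g_{k+1}=G_{0k}w_{k+1}$, where $w_{k+1}$ is a unit vector minimizing
$$\phi_k(w)=\log(w^TM_kw)+\log(w^TN_kw)-2\log(w^Tw).$$

Since $\phi_k$ is scale invariant, its gradient vanishes at $w_{k+1}$. Minimizers need not be unique, and we call any sequence of permitted choices a *run*. A *population run* uses $(M,U)$. A *sample run* uses $(\widehat M,\widehat U)$, and its quantities carry hats. Theorem 1 of Cook and Zhang (2018) asserts the following for all $M>0$ and $U\ge0$.

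**Claim.** *Whenever $\widehat M$ and $\widehat U$ are $\sqrt n$-consistent, $P_{\widehat G_u}-P=O_p(n^{-1/2})$.*

The algorithm prescribes no rule for ties, so we read the Claim as covering every choice of minimizers. The counterexample in Section 4 does not depend on this reading.

## 3. Consistency of Two Sequential Algorithms

### 3.1. The 1D algorithm

Our results rest on a deterministic inequality for a single step.

**Proposition 1.** *There is a constant $C_0$, depending only on $(M,U)$, with the following property. Suppose $\varepsilon\le\lambda/2$ and $0\le k<p$. Let $\widehat\phi_k$ be formed from $\widehat M$, $\widehat U$ and any orthogonal matrix $(\widehat G_k,\widehat G_{0k})$. Then, for every unit vector $w$,*
$$\big(e^{-\widehat\phi_k(w)}-1\big)\,\|Q\widehat G_{0k}w\|\le C_0\big(\varepsilon+\|Q\widehat G_k\|+\|\nabla\widehat\phi_k(w)\|\big). \tag{3.1}$$

Thus, if the earlier directions are near the envelope, so is any stationary direction whose objective value is negative and bounded away from zero. In the population, a negative value is available exactly when $U_k\neq0$. This leads to the main theorem. We set aside the case $u=p$, where $P_{\widehat G_u}=P=I$.

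**Theorem 1.** *Suppose $M>0$, $U\ge0$ and $u<p$. The following are equivalent.*

*(a) In every population run, $U_k\ne0$ for $k=0,\dots,u-1$.*

*(b) There are $\varepsilon_0,C>0$ such that every sample run with $\varepsilon\le\varepsilon_0$ satisfies $\|P_{\widehat G_u}-P\|_F\le C\varepsilon$.*

*(c) The Claim holds at $(M,U)$.*

*(d) Every population run has $\mathrm{span}(G_u)=\mathcal E$.*

Because (c) implies (a), assuming (a) gives up no parameter value at which the Claim is true. The equality $U_k=0$ means that $\mathrm{span}(U)\subseteq\mathrm{span}(G_k)$, so (a) is automatic when $\mathrm{rank}(U)=u$. For smaller ranks it can fail, but only on a null set. The next result makes this precise and is not needed to prove Theorem 1.

**Proposition 2.** *Fix $1\le r\le u<p$, an orthogonal matrix $(\Gamma,\Gamma_0)$ with $\Gamma\in\mathbb R^{p\times u}$, and $\Omega_0>0$. For $\Omega>0$ and $\eta\in\mathbb R^{u\times r}$, let*
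$$M=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad U=\Gamma\eta\eta^T\Gamma^T.$$
*For Lebesgue almost every $(\Omega,\eta)$, we have $\mathcal E=\mathrm{span}(\Gamma)$ and condition (a) holds.*

### 3.2. A variation on the 1D algorithm

Algorithm 1 discards the block $G_{0k}^TMG_k$, which records whether $\mathrm{span}(G_k)$ reduces $M$. Retaining it removes the exceptional cases.

**Algorithm 2.** Proceed as in Algorithm 1, with $N_k$ unchanged and with $M_k$ in $\phi_k$ replaced by
$$M_k^*=(G_{0k}^TM^{-1}G_{0k})^{-1}=M_k-G_{0k}^TMG_k(G_k^TMG_k)^{-1}G_k^TMG_{0k}. \tag{3.2}$$

Deflation by a Schur complement is familiar from sparse principal component analysis (Mackey (2009)). Here it amounts to greedy minimization of the usual envelope objective $F(G)=\log|G^TMG|+\log|G^T(M+U)^{-1}G|$. Indeed, by the block determinant formula, the modified $\phi_k(w)$ equals $F((G_k,G_{0k}w))-F(G_k)$ for unit $w$.

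**Theorem 2.** *For every $M>0$ and $U\ge0$, there are $\varepsilon_0,C>0$ such that every sample run of Algorithm 2 with $\varepsilon\le\varepsilon_0$ satisfies $\|P_{\widehat G_u}-P\|_F\le C\varepsilon$. Hence the Claim holds for Algorithm 2 without exception.*

### 3.3. The ECD algorithm

Corollary 2 of Cook and Zhang (2018) transfers the Claim to the ECD algorithm on the premise that ECD solves each one-dimensional problem. Under that premise, Theorem 1 applies to ECD verbatim. A descent method may, however, stop near a stationary point that is not a global minimizer. Inequality (3.1) also gives a result in that case.

**Corollary 1.** *Consider Algorithm 2, or Algorithm 1 when $\mathrm{rank}(U)=u$. In place of exact minimization, suppose that each unit vector $\widehat w_{k+1}$ satisfies*
$$\widehat\phi_k(\widehat w_{k+1})\le\min_i\widehat\phi_k(v_i),\qquad \|\nabla\widehat\phi_k(\widehat w_{k+1})\|\le\tau,$$
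*where $\{v_i\}$ is an orthonormal eigenbasis of the matrix in the first term of $\widehat\phi_k$. There are $\varepsilon_0,C>0$, depending only on $(M,U)$, such that $\|P_{\widehat G_u}-P\|_F\le C(\varepsilon+\tau)$ whenever $\varepsilon\le\varepsilon_0$.*

In these settings it is enough to start at the best eigenvector and descend until the gradient is $O_p(n^{-1/2})$.

## 4. A Numerical Counterexample

Take
$$M=\widehat M=\begin{pmatrix}2&1&0\\1&2&0\\0&0&4\end{pmatrix},\qquad U=5e_1e_1^T,\qquad \widehat U=U+n^{-1}e_3e_3^T .$$
These estimators are $\sqrt n$-consistent, and $M$ has the distinct eigenvalues $1,3,4$. Since $Me_1=2e_1+e_2$, the envelope is $\mathrm{span}(e_1,e_2)$ and $u=2$.

At either step of Algorithm 1, write $h=\exp(\widehat\phi_k/2)$, regarded as a function of the candidate direction in $\mathbb R^3$. Neither quadratic form will have cross terms involving $e_3$. The Cauchy–Schwarz inequality then gives
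$$h(\alpha x+\beta e_3)\ge\alpha^2h(x)+\beta^2h(e_3) \tag{4.1}$$
for unit candidates $x\perp e_3$ and $\alpha^2+\beta^2=1$.

*First step.* Let $x=(x_1,x_2,0)^T$ be a unit vector and let $s=2x_1x_2$. Using $s^2\le4x_2^2$ and $2+s\ge1$,
$$13\,h(x)^2=(2+s)(2-s+5x_2^2)=4-s^2+5x_2^2(2+s)\ge4+x_2^2 .$$
Also $h(e_1)^2=4/13$, while $h(e_3)^2=4/(4+n^{-1})\ge4/5$. By (4.1), the only minimizers are $\pm e_1$.

*Second step.* In the basis $(e_2,e_3)$,
$$\widehat M_1=\mathrm{diag}(2,4),\qquad \widehat N_1^{-1}=\mathrm{diag}(2,4+n^{-1}).$$
Thus $h(e_3)<1=h(e_2)$. By (4.1), the only minimizers are $\pm e_3$.

Consequently, for every $n$ and every run,
$$\mathrm{span}(\widehat G_2)=\mathrm{span}(e_1,e_3),\qquad \|P_{\widehat G_2}-P\|_F=\sqrt2 .$$
The Claim is therefore false at this $(M,U)$ under any rule for ties. The cause is that $U_1=0$.

Algorithm 2 takes the same first step, but then uses $\widehat M_1^*=\mathrm{diag}(3/2,4)$. Now $h(e_2)^2=3/4<4/5\le h(e_3)^2$, so it selects $\pm e_2$ and returns the envelope for every $n$.

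## 5. Discussion

The proof is short because only the span of the directions has to be estimated. The individual directions may be non-unique or unstable within the envelope without affecting (3.1).

Our results are for fixed $(M,U)$ and known $u$. The constants come partly from compactness and are not uniform over the parameter space. Results that invoke the Claim should either assume condition (a) or be reconsidered with Algorithm 2.

## Supplementary Materials

Several ingredients are borrowed. The gradient equation appears in Section 3.3 of Cook and Zhang (2018), where it is used for computation. Projecting an approximate equation and dividing by a gap is the residual method of Davis and Kahan (1970). Evaluating the objective at eigenvectors is the idea behind the screening algorithm of Cook and Zhang (2018) and the starting values of Cook, Forzani and Su (2016). Passing to a limit of minimizers is a standard compactness argument.

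### S1. Proof of Proposition 1

If $\widehat\phi_k(w)\ge0$, the left side of (3.1) is not positive. So assume $\phi:=\widehat\phi_k(w)<0$. Put
$$A=\widehat M_k,\qquad B=\widehat N_k^{-1},\qquad T=Q\widehat G_{0k},\qquad \delta=\varepsilon+\|Q\widehat G_k\|.$$
Constants implied by $O(\cdot)$ depend only on $(M,U)$. In particular, $A$, $B$ and $T$ are $O(1)$. Since $T\widehat G_{0k}^T=Q-Q\widehat G_k\widehat G_k^T=Q+O(\delta)$, (2.1) gives
$$TA=MT+O(\delta),\qquad TB=MT+O(\delta). \tag{S.1}$$

Let $a=w^TAw\ge\lambda/2$ and $b=w^TB^{-1}w$, so that $ab=e^\phi$. The gradient is $\nabla\widehat\phi_k(w)=2Aw/a+2B^{-1}w/b-4w$, and hence
$$\tfrac a2B\,\nabla\widehat\phi_k(w)=(BA-2aB+a^2e^{-\phi}I)\,w .$$
Multiply on the left by $T$, apply (S.1), and complete the square:
$$\big\{(M-aI)^2+a^2(e^{-\phi}-1)I\big\}\,Tw=O\big(\delta+\|\nabla\widehat\phi_k(w)\|\big).$$
The matrix in braces is symmetric, and its eigenvalues are at least $(\lambda/2)^2(e^{-\phi}-1)$. This proves (3.1). $\square$

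### S2. Proof of Theorem 1

Let $A$ and $B$ be positive definite $m\times m$ matrices, and let $\{v_i\}$ be an orthonormal eigenbasis of $A$. A minimum is at most an average, so
$$\min_i\,(v_i^TAv_i)(v_i^TB^{-1}v_i)\le\frac{\mathrm{tr}(AB^{-1})}{m}=1-\frac{\mathrm{tr}\{(B-A)B^{-1}\}}{m}. \tag{S.2}$$
The right side is less than 1 if $B-A$ is positive semi-definite and nonzero. In particular, $U_k\ne0$ implies $\min\phi_k<0$.

**(a) implies (b).** We first show that there are $\varepsilon_0,\gamma>0$ such that all sample runs with $\varepsilon\le\varepsilon_0$ satisfy
$$\widehat\phi_k(\widehat w_{k+1})\le-\gamma,\qquad k=0,\dots,u-1. \tag{S.3}$$
Otherwise there is a sequence of runs with $\varepsilon\to0$ and $\liminf\widehat\phi_k(\widehat w_{k+1})\ge0$ for some fixed $k<u$. Along a subsequence, all the matrices $\widehat G_{0j}$ and unit vectors $\widehat w_{j+1}$ converge. The inequalities $\widehat\phi_j(\widehat w_{j+1})\le\widehat\phi_j(w)$ pass to the limit for each $w\neq0$. The limit is therefore a population run with $\min\phi_k\ge0$, contradicting (a) and (S.2).

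Now let $s_k=\|Q\widehat G_k\|_F$, so that $s_0=0$. The gradient vanishes at each minimizer and $e^\gamma-1\ge\gamma$. Thus (3.1) and (S.3) give
$$s_{k+1}\le s_k+\|Q\widehat g_{k+1}\|\le s_k+(C_0/\gamma)(\varepsilon+s_k). \tag{S.4}$$
Hence $s_u\le(1+C_0/\gamma)^u\varepsilon$. Both projections have rank $u$, so
$$\|P_{\widehat G_u}-P\|_F^2=2u-2\|P\widehat G_u\|_F^2=2s_u^2,$$
which proves (b).

**(b) implies (c).** If $\varepsilon=O_p(n^{-1/2})$, the bound in (b) applies with probability tending to one.

This completes the proof of consistency. The remaining implications show that (a) cannot be weakened.

**(c) implies (d).** Take $\widehat M=M$, $\widehat U=U$, and the same run for every $n$.

**(d) implies (a).** Suppose a population run has $U_k=0$ for some $k<u$. Then $N_k=M_k^{-1}$, so $\phi_k\ge0$ by the Cauchy–Schwarz inequality, with equality at eigenvectors of $M_k$. As $u<p$, there is a unit eigenvector $v$ of $M$ in $\mathcal E^\perp$. By (d), $v$ is orthogonal to $\mathrm{span}(G_k)$, so $G_{0k}^Tv$ is an eigenvector of $M_k$. The run may therefore be continued with $g_{k+1}=v$, contradicting (d). $\square$

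### S3. Proofs of Theorem 2 and Corollary 1

Exact minimizers satisfy the conditions of Corollary 1 with $\tau=0$, so it suffices to prove the corollary.

We first check that Proposition 1 holds for Algorithm 2. The eigenvalues of $\widehat M_k^*$ lie between the extreme eigenvalues of $\widehat M$. In the notation of Section S1,
$$T\widehat G_{0k}^T\widehat M\widehat G_k=MQ\widehat G_k+O(\delta)=O(\delta).$$
By (3.2), the relations (S.1) therefore hold with $A=\widehat M_k^*$. The rest of Section S1 is unchanged.

Next take $\varepsilon=0$, any $k<u$, and any orthogonal matrix $(G_k,G_{0k})$. For Algorithm 2, the difference $B-A$ in (S.2) is
$$N_k^{-1}-M_k^*=U_k+G_{0k}^TMG_k(G_k^TMG_k)^{-1}G_k^TMG_{0k}.$$
Both terms are positive semi-definite. If both vanished, $\mathrm{span}(G_k)$ would contain $\mathrm{span}(U)$ and reduce $M$, which is impossible for $k<u$. For Algorithm 1 with $\mathrm{rank}(U)=u$, the difference is $U_k$, which is nonzero because $k<u$.

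In either case the right side of (S.2) is less than 1. It is continuous in $(M,U,G_{0k})$, and $G_{0k}$ ranges over a compact set. Hence there are $\varepsilon_0,\gamma>0$ such that its sample version is at most $e^{-\gamma}$ for all $\varepsilon\le\varepsilon_0$, all $k<u$ and all $\widehat G_{0k}$. The first condition on $\widehat w_{k+1}$ now gives (S.3). The second gives (S.4) with $\varepsilon+\tau$ in place of $\varepsilon$, and the bound follows as before. $\square$

### S4. Proof of Proposition 2

We use the following standard facts about semi-algebraic sets (van den Dries (1998), Chapters 2–4).

- Sets defined from polynomial inequalities by logical operations and real quantifiers are semi-algebraic.
- Semi-algebraic maps do not increase dimension, and a finite union has the largest dimension of its members.
- A set that projects into a set of dimension $s$, with fibers of dimension at most $t$, has dimension at most $s+t$.
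- A semi-algebraic set is Lebesgue null exactly when it has less than full dimension.

Fix $r$. The pairs $(\Omega,\eta)$, with $\Omega>0$ of order $m$ and $\eta\in\mathbb R^{m\times r}$, form a set of dimension $d_m=m(m+1)/2+mr$. Consider two semi-algebraic subsets.

- $Y_m$ consists of the pairs for which some eigenvector $v$ of $\Omega$ has $\eta^Tv=0$.
- $Z_m$ consists of the pairs for which some sequence of steps of Algorithm 1, applied to $(\Omega,\eta\eta^T)$, reaches $U_k=0$ with $k<m$.

Let $\eta_1$ be the first column of $\eta$. The polynomial $\det(\eta_1,\Omega\eta_1,\dots,\Omega^{m-1}\eta_1)$ vanishes on $Y_m$. By the Vandermonde formula it is not identically zero, so $\dim Y_m<d_m$.

We show by induction that $\dim Z_m<d_m$. For $m=1$, we have $Z_1=\{\eta=0\}$. Let $m\ge2$ and $(\Omega,\eta)\in Z_m\setminus Y_m$. Then $\eta\ne0$, so a sequence of steps reaching $U_k=0$ has a first direction $g$. Change basis by the reflection exchanging $g$ and $e_1$, using the identity if $g=e_1$. Write the transformed pair as
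$$\begin{pmatrix}a&x^T\\x&\Omega'\end{pmatrix},\qquad\begin{pmatrix}y^T\\\eta'\end{pmatrix}.$$
The remaining steps show that $(\Omega',\eta')\in Z_{m-1}$. In this basis, stationarity at $e_1$ says that $(\Omega+\eta\eta^T)^{-1}e_1$ is proportional to $(1,-x^T/a)^T$. Multiplying by $\Omega+\eta\eta^T$ and reading the last $m-1$ rows gives
$$(\Omega'+\eta'\eta'^T-aI)\,x=a\,\eta'y .$$

For fixed $(\Omega',\eta',a)$, these are $m-1$ linear equations in $(x,y)\in\mathbb R^{m-1+r}$. Their solution space has dimension $r+\dim K$, where
$$K=\{v:\Omega'v=av,\ \eta'^Tv=0\}$$
is the left null space of the system. If $\dim K\ge2$, some nonzero $v\in K$ has $x^Tv=0$. Then $(0,v^T)^T$ is an eigenvector that places the pair in $Y_m$, which was excluded. Thus $\dim K\le1$. Moreover, $K=\{0\}$ unless $a$ is one of the finitely many eigenvalues of $\Omega'$.

For fixed $(\Omega',\eta')$, the possible triples $(a,x,y)$ therefore form a set of dimension at most $r+1$. Allowing $m-1$ dimensions for $g$,
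$$\dim(Z_m\setminus Y_m)\le\dim Z_{m-1}+(r+1)+(m-1)<d_{m-1}+m+r=d_m .$$
This completes the induction.

Finally, let $(\Omega,\eta)$ lie outside the null set $Y_u\cup Z_u$. We have $\mathcal E\subseteq\mathrm{span}(\Gamma)$. If the inclusion were strict, $\mathrm{span}(\Gamma)\cap\mathcal E^\perp$ would contain an eigenvector of $M$, placing the pair in $Y_u$. So $\mathcal E=\mathrm{span}(\Gamma)$.

Suppose that (a) fails in some run, and let $k<u$ be the first index with $U_k=0$. By (S.2), $\min\phi_j<0$ for $j<k$. Applying (3.1) successively with $\varepsilon=0$ gives $g_1,\dots,g_k\in\mathcal E$. The matrices at these steps are block diagonal with respect to $\mathcal E$ and $\mathcal E^\perp$. On directions in $\mathcal E$, the objectives therefore agree with those for $(\Omega,\eta\eta^T)$. Hence the directions $\Gamma^Tg_1,\dots,\Gamma^Tg_k$ place the pair in $Z_u$, a contradiction. $\square$
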